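# Sharp limits for recognizing the susceptible tail in extreme-value cure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beirlant, Bladt and Van Keilegom estimate the cure rate by straightening a Pareto, log-normal or Weibull probability plot of the $k$ largest of $n$ censored observations. They use the same plots to recognize the tail type. We determine how far any method can go in this direction. We assume regular censoring, a given threshold beyond the mode of the log-lifetimes, a plot that is asymptotically straight above it, and a positive cure rate under each of the three extrapolations. We then find the smallest possible asymptotic probability of selecting the wrong type, and an explicit rule that attains it. The result applies to both sufficient and insufficient follow-up.

Suppose further that the plot is exactly straight above the threshold, that $k/n\to0$, and that censoring has a power tail at a finite endpoint, with extreme value index $\gamma_c<0$. Then the type and the cure rate can each be recovered if and only if $k(k/n)^{-5\gamma_c}\to\infty$. If either is known, the exponent 5 drops to 3 for the other. Under uniform censoring the critical numbers are $n^{5/6}$ and $n^{3/4}$, and the minimax exponent for the cure rate jumps from $0$ to $1/6$ at the former. The proofs rest on a crossing theorem, which also shows that Weibull, log-normal and Pareto curves through the same three points always give decreasing cure rates.

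**Contents.** 1 Introduction · 2 Tail recognition based on probability plots · 3 Asymptotic theory · 4 Finite-sample behavior · 5 Conclusion · A–C Proofs

## 1. Introduction

A cure model divides a population into susceptible subjects, who eventually experience an event, and immune subjects, who never do. The plateau of the Kaplan–Meier curve estimates the susceptible proportion when follow-up is sufficient, see [12] and the survey [11]. Otherwise the curve has to be extrapolated, and the answer depends on the tail that is fitted. This sensitivity is well documented [15], and checking it is still the standard advice [13]. One would therefore like the data to choose the tail. In this paper we ask when they can.

Extreme-value extrapolations of the cure rate were introduced in [6] for the Fréchet domain and in [5] for the Gumbel domain. Beirlant, Bladt and Van Keilegom [1] use all of the top $k$ order statistics and distinguish Pareto, log-normal and Weibull tails through probability plots. Their asymptotic theory concerns a regularized estimator when the type is known. For the choice of type they give numerical evidence: with $n=50{,}000$, the plots point to the right model for $k/n=0.9$, but not for $k/n=0.1$. For complete samples without immunes, an optimal test of Pareto against log-normal exceedances is known [3, 10], and indices that separate such tails are estimated in [4, 2]. We are not aware of a lower bound or an optimal rule for cure models. The additional difficulty there is that the unknown cure rate can be used to straighten the wrong plot.

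We obtain the exact asymptotic error of the best rule for plots that are asymptotically straight above a given threshold, under the regularity conditions (A1)–(A3) below. Each of the three models can reproduce the height of the lifetime distribution at the threshold and its first two derivatives. We prove that no two of them ever agree in the third derivative as well, and that one curvature statistic uses this difference optimally. For straight plots and uniform censoring, recognition needs $k\gg n^{5/6}$, whereas the theory in [1] starts at $k\gg n^{1/2}$. Between $n^{3/4}$ and $n^{5/6}$ the cure rate can be estimated consistently in each model but not in their union, and we compute its limiting minimax error. The exponent 5 behind these numbers is the one familiar from estimating the second derivative of a density. It is not automatic: adding the exponential exceedance model of [1] raises it to at least 7.

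Section 2 gives the crossing theorem and defines the procedures. Section 3 states the lower bounds and their attainment. Section 4 gives a numerical lower bound for a design used in [1], and Section 5 concludes. All proofs are in the appendices.

## 2. Tail recognition based on probability plots

Let $T\in(0,\infty]$ be the event time, with $p=\Pr(T<\infty)$ and subdistribution function $F=pF_0$. The cure rate is $1-p$. The censoring time $C$ is finite, independent of $T$, and has distribution function $G=1-\bar G$. Both $F$ and $G$ are continuous. We observe $n$ independent copies $(Z_i,\delta_i)$ of $Z=\min(T,C)$ and $\delta=\mathbf 1_{\{T\le C\}}$, and write $\hat F$ for the Kaplan–Meier estimator.

We work on the scale $x=\log t$ and put
$$f(x)=\frac{d}{dx}F(e^x),\qquad \ell=\log f .$$
We call $-\ell''$ the *curvature*. Tail models are imposed only above a threshold $u_n=e^{x_n}$. The expected numbers of observations and of uncensored observations above it are
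$$k=n\{1-F(u_n)\}\bar G(u_n),\qquad N=n\int_{u_n}^\infty\bar G\,dF .$$

### 2.1. Straight plots and their crossings

The three types are described by the following functions, where $\Phi=1-\bar\Phi$ and $\varphi$ are the standard normal distribution function and density.

| type $j$ | $\Psi_j(z)$ | $\omega_j=-\Psi_j''/\Psi_j'$ | $R_j=\omega_j\Psi_j/\Psi_j'$ |
|---|---|---|---|
| Pareto, $P$ | $1-e^{-z}$, $z>0$ | $1$ | $e^z-1$ |
| log-normal, $L$ | $\Phi(z)$ | $z$ | $z\Phi(z)/\varphi(z)$ |
| Weibull, $W$ | $1-\exp(-e^z)$ | $e^z-1$ | $(1-e^{-z})(\exp(e^z)-1)$ |

The population version of the plot of type $j$ in [1] is $x\mapsto\Psi_j^{-1}(F(e^x)/p)$. It is straight where $F(e^x)$ coincides with a *curve of type $j$*,
$$x\mapsto p\,\Psi_j(c+\beta x),\qquad p,\beta>0,\quad c\in\mathbb R. \tag{2.1}$$
Pareto curves are considered only where $c+\beta x>0$. Meeting points of two curves are counted with multiplicity.

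**Theorem 1 (Crossings).** *Two distinct curves of the same type meet at most twice. Two curves of different types meet at most three times. If they meet three times, the curve whose type comes later in the order $W,L,P$ lies strictly above the other after the last meeting point, and has a strictly larger $p$.*

The proof is a count of zeros, in the manner of the theory of Chebyshev systems [8].

Now fix $\vartheta=(m,q,\lambda)\in(0,\infty)^3$ and put $R=m\lambda/q$. A curve of type $j$ has value $m$, derivative $q$ and second derivative $-\lambda q$ at $x_n$ exactly when $\zeta_j=c+\beta x_n$ satisfies
$$m=p\Psi_j(\zeta_j),\qquad q=p\beta\Psi_j'(\zeta_j),\qquad\lambda=\beta\omega_j(\zeta_j).$$
Each $R_j$ maps $(0,\infty)$ onto itself with positive derivative. So there is exactly one such curve, given by $\zeta_j=R_j^{-1}(R)$. We call it the curve of type $j$ *with data $\vartheta$*. Its susceptible proportion and its curvature at $x_n$ are
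$$p_j(\vartheta)=\frac m{\Psi_j(\zeta_j)},\qquad \kappa_j(\vartheta)=\lambda^2K_j(R),\qquad\text{where } K_j(R)=\frac{\omega_j'(\zeta_j)}{\omega_j(\zeta_j)^2}. \tag{2.2}$$

The three curves with data $\vartheta$ meet with multiplicity three at $x_n$, where their third derivatives are $q(\lambda^2-\kappa_j)$. Theorem 1 therefore gives
$$p_W<p_L<p_P=m+q/\lambda,\qquad 0=\kappa_P<\kappa_L<\kappa_W. \tag{2.3}$$
Since $\log R_L(z)\sim z^2/2$ and $\log R_W(z)\sim e^z$, we also have
$$K_W(R)\sim2K_L(R)\sim1/\log R,\qquad R\to\infty. \tag{2.4}$$

### 2.2. Selecting the tail type

Let $E_i=\log(Z_i/u_n)$ for the observations above $u_n$, and let $\hat N$ be the number of these that are uncensored. For $v>0$ define
$$\hat A(v)=\frac{\#\{i:E_i\ge v\}}{1-\hat F(u_ne^v-)},\qquad 0/0=0,$$
which estimates $n\bar G(u_ne^v)$. Let $\hat\pi$ be the probability measure proportional to $e^{-\hat\lambda v}\hat A(v)\,dv$. Here $\hat\lambda$ is chosen so that the mean of $\hat\pi$ equals the average of the uncensored $E_i$. Let $\hat Q$ be the monic quadratic orthogonal to $1$ and $v$ in $L^2(\hat\pi)$. Put
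$$\hat m=\hat F(u_n),\qquad \hat q=\frac{\hat N}{\int e^{-\hat\lambda v}\hat A(v)\,dv},\qquad \hat\kappa=-\frac{2\sum_{Z_i>u_n}\delta_i\hat Q(E_i)}{\hat N\int\hat Q^2\,d\hat\pi}.$$
Given a set $J$ of two or three candidate types, we select
$$\hat\jmath=\arg\min_{j\in J}\big|\hat\kappa-\kappa_j(\hat m,\hat q,\hat\lambda)\big| . \tag{2.5}$$
If this is undefined, any type in $J$ may be returned. The rule needs only the data and the threshold.

The statistic $\hat\kappa$ is one Newton step of a log-quadratic local likelihood fit, as in [9]. It is a censored-data analogue of the coefficient-of-variation test in [3].

### 2.3. Estimating the cure rate

Let $s=\frac14\max_iE_i$. Define $\tilde p_j$ as the parameter $p$ of the curve of type $j$ that agrees with $\hat F(e^x)$ at $x_n$, $x_n+s$ and $x_n+2s$. Put $\tilde p_j=0$ if there is no such curve. By Theorem 1 the curve is unique, and
$$\tilde p_W<\tilde p_L<\tilde p_P$$
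in every sample in which the three curves exist. For $j=P$ this is the three-point formula of [6].

## 3. Asymptotic theory

We allow $F$ and $G$ to depend on $n$. From now on
$$\vartheta=(m,q,\lambda)=\big(F(u_n),f(x_n),-\ell'(x_n)\big),\qquad \kappa_j=\kappa_j(\vartheta),$$
with derivatives taken from the right. The true type is denoted by $*$. We use the following assumptions.

**(A1)** The proportion $p$ has a limit in $(0,1)$. The plot $z(x)=\Psi_*^{-1}(F_0(e^x))$ is three times continuously differentiable on $[x_n,\infty)$. With $z_n=z(x_n)$ and $\beta_n=z'(x_n)>0$, we have $z_n\to z_\infty\in(0,\infty]$ and
$$\sup_{x\ge x_n}\left\{\Big|\frac{z'(x)}{\beta_n}-1\Big|+z_n\frac{|z''(x)|}{\beta_n^2}+z_n\frac{|z'''(x)|}{\beta_n^3}\right\}\to0 .$$

**(A2)** For some $h=h_n>0$ we have $\lambda h\to b\in[0,\infty)$, with $b=0$ if $z_\infty<\infty$. Moreover
$$w_n(y):=\frac{\bar G(u_ne^{hy})}{\bar G(u_n)}\to w(y)\quad(y\ge0),\qquad\int_0^\infty w>0 .$$
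If $b=0$, then $w_n(y)\le Be^{-y/B}$ for a constant $B$.

**(A3)** $\limsup\,(m+q/\lambda)<1$.

The condition $z_\infty>0$ places the threshold beyond the mode of the fitted log-lifetime density. Condition (A3) says that all three extrapolations leave a positive cure rate. It is automatic if $z_\infty=\infty$.

When $u_n\to\infty$, (A1) holds for the second-order plots $z(x)=c+\beta x+De^{-\nu x}$, $\nu>0$, of [1], and for the Burr laws used there. When $u_n$ is bounded, it excludes a fixed second-order term. Some such restriction is needed, because a condition imposed only as $t\to\infty$ says nothing about $F$ during a bounded follow-up.

Let $\pi$ be the probability measure on $(0,\infty)$ proportional to $e^{-by}w(y)\,dy$. Let $Q(y)=y^2+\alpha_1y+\alpha_0$ be orthogonal to $1$ and $y$ in $L^2(\pi)$. Define
$$\sigma^2=\int Q^2\,d\pi,\qquad \mu_{j,n}=\tfrac12\,\sigma\sqrt N\,h^2\kappa_j . \tag{3.1}$$
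The next theorem says that recognizing the type is as hard as deciding whether a single normal variable of variance one has mean $0$, $\mu_{L,n}$ or $\mu_{W,n}$.

**Theorem 2 (Exact limit of tail recognition).** *Assume (A1)–(A3), and let $*\in J$.*

*(i) If $\liminf\mu_{W,n}>0$, then*
$$\tfrac12\sigma\sqrt N h^2\hat\kappa=\mu_{*,n}+\xi_n+o_P(\mu_{W,n}),$$
*where $\xi_n$ is asymptotically standard normal. If $\mu_{W,n}\to\infty$, then $\Pr(\hat\jmath=*)\to1$.*

*(ii) Suppose that $\mu_{j,n}\to\mu_j<\infty$ for each $j$. For large $n$ there are $F^P,F^L,F^W$ that agree on $[0,u_n]$, such that $F^*=F$ and each $F^j$ satisfies (A1)–(A3) with type $j$, and such that the following holds. Every rule $\tilde\jmath$ based on the full sample, even one that knows $G$ and these three distributions, satisfies*
$$\liminf_{n\to\infty}\frac1{|J|}\sum_{j\in J}\Pr\nolimits_{F^j}(\tilde\jmath\ne j)\ \ge\
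\begin{cases}
\bar\Phi\big(\frac{|\mu_i-\mu_{i'}|}2\big),&J=\{i,i'\},\\[4pt]
\frac23\Big\{\bar\Phi\big(\frac{\mu_L}2\big)+\bar\Phi\big(\frac{\mu_W-\mu_L}2\big)\Big\},&J=\{P,L,W\}.
\end{cases} \tag{3.2}$$
*For the rule (2.5), the average on the left converges to the right-hand side.*

**Remark 3.** By passing to subsequences, we see that $\mu_{W,n}\to\infty$ is the exact condition for consistent recognition. We evaluate it in three settings. The calculations are in Appendix B.5.

1. *Insufficient follow-up.* As in [1], let $G$ be fixed with
$$\bar G(t)\sim c_G(\tau_c-t)^a\quad(t\uparrow\tau_c),\qquad a=-1/\gamma_c>0,\qquad u_n\uparrow\tau_c . \tag{3.3}$$
Take $h=\log(\tau_c/u_n)\asymp(k/n)^{-\gamma_c}$. If $\vartheta$ converges in $(0,\infty)^3$, then
$$\mu_{j,n}^2\sim\frac{q\,\kappa_j^2}{(1-m)(a+3)^2(a+4)^2(a+5)}\;kh^5,\qquad j=L,W. \tag{3.4}$$

2. *Sufficient follow-up with proportional hazards.* Let $F$ be fixed, $\bar G=(1-F_0)^\varrho$ with $\varrho>0$, and $u_n\to\infty$. Then
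$$\mu_{W,n}\sim2\mu_{L,n}\sim\frac{\varrho\sqrt N}{(1+\varrho)^2\log(n/k)} .$$
Recognition is possible if and only if $N/\log^2n\to\infty$.

3. *Sufficient follow-up with lighter-tailed censoring.* Take Pareto lifetimes with extreme value index $\gamma$ and exponential censoring, as in Scenario 7 of [1], and let $u_n\to\infty$. The condition becomes $k\gg(\log n)^{5+1/\gamma}(\log\log n)^2$.

We now turn to the cure rate under (3.3). Let $\Theta$ be a compact subset of $\{\vartheta\in(0,\infty)^3:m+q/\lambda<1\}$ with nonempty interior. Let $\mathcal M_n(\Theta)$ consist of all continuous $F$ that coincide above $u_n$ with a curve of one of the three types with data in $\Theta$. On this class $k\asymp nh^a$ uniformly. We call a quantity *recoverable* if it has an estimator that is uniformly consistent on $\mathcal M_n(\Theta)$ for every such $\Theta$.

**Theorem 4 (The price of an unknown tail type).** *Assume (3.3), with $h=\log(\tau_c/u_n)$.*

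*(i) The type is recoverable if and only if $kh^5\to\infty$. The same is true of $p$.*

*(ii) If $p$ is given, the type is recoverable if and only if $kh^3\to\infty$. The same is true of $p$ if the type is given.*

*(iii) If $kh^3\to\infty$ and $kh^5\to0$, then*
$$\inf_{\hat p}\sup_{F\in\mathcal M_n(\Theta)}\mathbb E_F|\hat p-p|\ \to\ \tfrac12\max_{\vartheta\in\Theta}\{p_P(\vartheta)-p_W(\vartheta)\}>0 .$$
*The limit is attained by $\min\{1,(\tilde p_P+\tilde p_W)/2\}$.*

*(iv) If $kh^5\to\infty$ and $J=\{P,L,W\}$, then $\tilde p_{\hat\jmath}-p=O_P((kh^3)^{-1/2})$ uniformly on $\mathcal M_n(\Theta)$. No estimator has error $o_P((kh^3)^{-1/2})$ uniformly, even if the type is given.*

**Remark 5.** Items 2 and 3 below are proved in Appendix C.

1. The condition on $k$ in Theorem 1 of [1] is equivalent to $kh\to\infty$. Under uniform censoring, $kh$, $kh^3$ and $kh^5$ diverge when $k\gg n^{1/2}$, $n^{3/4}$ and $n^{5/6}$, respectively. For $k\asymp n^\theta$ with $\theta<1$, the minimax rate for $p$ is $1$ if $\theta\le5/6$, and $n^{-(2\theta-3/2)}$ if $\theta>5/6$. No exponent between $0$ and $1/6$ occurs.

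2. The obstruction does not depend on distributions that vary with $n$. Take fixed, exactly Pareto, log-normal and Weibull cure models whose curves have the same data at $\log\tau_c$. They share the value $F(\tau_c)$ and have three different cure rates. If $kh^5\to0$, the laws of their observations above $u_n$, indicators included, merge in total variation.

3. Suppose that exponentially distributed exceedances, the Gumbel model of [1], are admitted as a fourth type. Then there is a log-normal cure model that cannot be consistently distinguished from this type unless $kh^7\to\infty$. Under uniform censoring this means $k\gg n^{7/8}$.

## 4. Finite-sample behavior

The constant in (3.4) is small: for uniform censoring its numerical factor is $1/2400$. To see the effect, consider the design described in Section 5 of [1]. It has $n=50{,}000$, a standard log-normal $F_0$, $p=0.8$ and uniform censoring on $[0,4]$. The threshold $u=e$ gives $k\approx5238$, slightly more than the top tenth of the sample.

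**Proposition 6.** *In this design put $h=\log4-1$. Let $F_1=F$ on $[0,e]$, and let $F_1$ have the Pareto tail*
$$f_1(1+v)=0.8\,\varphi(1)\exp\{h^2/20-(1+2h/5)v\},\qquad v\ge0 .$$
*The cure rates of $F$ and $F_1$ are $0.200$ and, to three decimals, $0.158$. Every rule that chooses between $F$ and $F_1$ from the full sample has average success probability below $0.54$.*

The inconclusive plots reported in [1] for $k/n=0.1$ thus reflect a limit of the data. If the model is trusted only on that part of the sample, no diagnostic separates these two tails much better than a coin toss.

## 5. Conclusion

Under (A1)–(A3), we have found the best possible asymptotic error in choosing among Pareto, log-normal and Weibull susceptible tails, together with a rule that attains it. With straight plots and a finite censoring endpoint, an unknown type raises the requirement for estimating the cure rate from $kh^3\to\infty$ to $kh^5\to\infty$. Between the two, the data determine three ordered candidate values but cannot choose among them.

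The threshold is taken as given throughout. With a fixed endpoint, the positive results also require the plot to be straight, or asymptotically straight, above it. The lower bounds remain valid in every larger model. Choosing the threshold from the data is not addressed here.

## Appendix A: Proof of Theorem 1

Let $D$ be the second curve minus the first, and let $\ell_1,\ell_2$ be the logarithms of their derivatives. Then $D'$ and $\ell_2-\ell_1$ have the same sign and the same zeros, with multiplicities.

Suppose that $D$ has $i$ zeros, the largest of which is $x^\circ$. By Rolle's theorem, $D'$ has at least $i-1$ zeros in $(-\infty,x^\circ]$. If neither curve is Pareto, then $D(-\infty)=0$, and $D'$ has at least $i$ zeros there.

Let the types differ, with the second coming later in the order $W,L,P$.

- If the second is Pareto, then $(\ell_2-\ell_1)''>0$, so $D'$ has at most two zeros.
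- For the pair $W,L$ we have $(\ell_2-\ell_1)'''=\beta_1^3e^{c_1+\beta_1x}>0$, so $D'$ has at most three zeros.

In both cases $i\le3$. If $i=3$, then $D'$ has no zero after $x^\circ$. Since $\ell_2-\ell_1\to\infty$ as $x\to\infty$, we get $D'>0$ on $(x^\circ,\infty)$. Hence $D>0$ there, and $p_2-p_1=D(\infty)>0$.

Let the types agree. If $\ell_1\equiv\ell_2$, then $D$ is a nonzero constant. Otherwise, $\ell_2-\ell_1$ has at most one zero for Pareto curves, being affine, and at most two for log-normal curves, being quadratic. For Weibull curves with $\beta_1=\beta_2$ it is affine in $e^{\beta_1x}$ and has at most one zero. If $\beta_1>\beta_2$, then
$$e^{-\beta_1x}(\ell_1-\ell_2)'=(\beta_1-\beta_2)e^{-\beta_1x}+\beta_2e^{c_2-(\beta_1-\beta_2)x}-\beta_1e^{c_1}$$
has a negative derivative, so $\ell_1-\ell_2$ has at most two zeros. In every case $i\le2$. ∎

## Appendix B: Proof of Theorem 2

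From now on $C$ denotes a generic constant and $n$ is large. We repeatedly use the following consequence of (2.2)–(2.4).

**(S)** If $R$ converges in $(0,\infty]$, then $\kappa_L$, $\kappa_W$ and $\kappa_W-\kappa_L$ have the same order. Multiplying the coordinates of $\vartheta$ by $1+o(1)$ multiplies each $\kappa_j$ and $p_j$ by $1+o(1)$.

### B.1. Expansion above the threshold

Put $\eta=b/20$ if $b>0$, and $\eta=1/(20B)$ if $b=0$. Then
$$w_n(y)e^{-by}\le Ce^{-20\eta y}. \tag{B.1}$$
Let $b_n=\lambda h$, $\varepsilon=h^2\kappa_W$ and $r(y)=\ell(x_n+hy)-\ell(x_n)+b_ny$. We claim that
$$r(y)\le\eta y,\qquad|r(y)|\le C\varepsilon e^{\eta y},\qquad r(y)=-\tfrac12h^2\kappa_*y^2+o(\varepsilon). \tag{B.2}$$
The inequalities hold for all $y\ge0$, and the expansion for each fixed $y$.

Write $\omega=\omega_*$. This function is nondecreasing, and $\omega(z_n)$ is bounded away from zero. Differentiating $\ell=\log p+\log\Psi_*'(z)+\log z'$ and using (A1), we get, uniformly on $[x_n,\infty)$,
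$$-\ell'=\omega(z)z'-\frac{z''}{z'}=\beta_n\omega(z)(1+o(1)),$$
$$-\ell''=\omega'(z)z'^2+\omega(z)z''-\frac{z'''}{z'}+\Big(\frac{z''}{z'}\Big)^2=\beta_n^2\Big\{\omega'(z)(1+o(1))+o(1)\frac{\omega(z)}{z_n}\Big\}.$$
The first line gives $\lambda\sim\beta_n\omega(z_n)$ and $-\ell'\ge\lambda(1-o(1))$, and hence $r(y)\le\eta y$. It also gives $R\sim R_*(z_n)$. So (S) applies, and $\beta_n^2\omega'(z_n)=\kappa_*(1+o(1))$.

By (2.4), $K_W(R)$ has order $z_n^{-1}$, $z_n^{-2}$ and $e^{-z_n}$ for $*=P$, $L$ and $W$, respectively. In each case
$$\beta_n^2\{\omega'(z_n)+\omega(z_n)/z_n\}\le C\lambda^2K_W(R)=C\kappa_W .$$

At $x=x_n+hy$ we have $0\le z-z_n\le3b_ny/\omega(z_n)$. For $*=P$, both $\omega$ and $\omega'$ are constant. For $*=L,W$, their logarithmic derivatives are bounded on $[z_n,\infty)$, and $b_n/\omega(z_n)\to0$ by (A2). Thus $\omega(z)$ and $\omega'(z)$ lie between their values at $z_n$ and $e^{o(1)y}$ times those values.

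It follows that $|r''(y)|\le C\varepsilon e^{o(1)y}$, and that $r''=-h^2\kappa_*+o(\varepsilon)$ locally uniformly. Since $r(0)=r'(0)=0$, two integrations prove (B.2). The conditions on $w_n$ were not used.

By (A2), either $b_n\to0$ or $R\to\infty$. Together with (B.1) and (B.2), this gives
$$\varepsilon=b_n^2K_W(R)=o(b_n),\qquad qh=\frac{mb_n}R\to0,\qquad N=\frac{kqh}{1-m}\int_0^\infty e^{-b_ny+r(y)}w_n(y)\,dy\asymp kqh=o(k). \tag{B.3}$$

### B.2. Estimation of the censoring profile

Consider a censored sample with continuous survival function $S\ge s_0>0$. Let $\Lambda=-\log S$, let $Y$ be the number at risk, and let $\hat S$ be the Kaplan–Meier estimator. The process $\hat S/S-1$, stopped at the largest observation, is a martingale with predictable variation $\int(\hat S_-/S)^2\mathbf 1_{\{Y>0\}}Y^{-1}d\Lambda$, see [7]. A binomial variable satisfies $\mathbb E[\mathbf 1_{\{Y>0\}}/Y]\le2/\mathbb EY$. Doob's inequality therefore gives
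$$\mathbb E\sup_{v\le t,\ Y(v)>0}\{\hat S(v)-S(v)\}^2\le\frac{8\Lambda(t)}{s_0^2\,\mathbb EY(t)}. \tag{B.4}$$
In particular, $\hat m-m=O_P(k^{-1/2})$ when $k\to\infty$.

Condition on the number $\hat k$ of exceedances. The $E_i/h$ then form a censored sample with censoring survival function $w_n$ and lifetime survival function
$$S(y)=\frac{1-F(u_ne^{hy})}{1-m}\ge1-p .$$
From now on $Y$ and $\hat S$ refer to this sample. Put $\hat w=Y/(\hat k\hat S_-)$, so that $\hat A(hy)=\hat k\hat w(y)/(1-\hat m)$. We have
$$\hat w-w_n=\frac Y{\hat k}\,\frac{S-\hat S_-}{S\hat S_-}+\frac{Y/\hat k-w_nS}S .$$

Where $Y>0$, the quantity $-\log\hat S_-$ is at most twice the total Nelson–Aalen hazard, whose mean is at most $-\log(1-p)$. So $1/\hat S_-=O_P(1)$ uniformly on that set.

Next, $(Y/\hat k)|S-\hat S_-|$ has mean at most $C(w_n/\hat k)^{1/2}$. If $\hat kw_n\ge1$, this follows from Cauchy–Schwarz, (B.4) and $\mathbb E(Y/\hat k)^2\le2w_n^2$. Otherwise it follows from $\mathbb EY/\hat k\le w_n$. The binomial variance gives the same bound for $|Y/\hat k-w_nS|$. Integrating with the help of (B.1), we obtain, when $k\to\infty$,
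$$\int_0^\infty e^{-(b-2\eta)y}|\hat w-w_n|\,dy=O_P(k^{-1/2})=o_P(N^{-1/2}). \tag{B.5}$$

### B.3. Proof of (i)

Here $\sqrt N\varepsilon$ is bounded away from zero. By (B.3), $\varepsilon\to0$, so $N\to\infty$ and $N^{-1/2}=O(\varepsilon)$.

Let $M_i(l)$ be the $i$th moment of the probability measure proportional to $e^{-ly}w_n(y)\,dy$. Define $\hat M_i(l)$ in the same way from $\hat w$. Uniformly for $|l-b|\le\eta$ and $i\le4$, (B.5) gives $\hat M_i-M_i=o_P(\varepsilon)$. On the same interval, $M_i$ and $M_i'$ converge uniformly to their counterparts for $w$. In particular,
$$M_1'(b_n)\to-\operatorname{Var}_\pi(y)<0,\qquad \frac{M_2'(b_n)}{M_1'(b_n)}\to\frac{\operatorname{Cov}_\pi(y,y^2)}{\operatorname{Var}_\pi(y)}=-\alpha_1 .$$

Given $\hat N$, the uncensored $E_i/h$ are independent with density proportional to $e^{-b_ny+r(y)}w_n(y)$. Let $\bar y_1,\bar y_2$ be their first two sample moments. By (B.1), (B.2), dominated convergence and Lyapunov's theorem,
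$$\bar y_i=M_i(b_n)-\tfrac12h^2\kappa_*\operatorname{Cov}_\pi(y^i,y^2)+N^{-1/2}X_i+o(\varepsilon),\qquad i=1,2. \tag{B.6}$$
Here $(X_1,X_2)$ is asymptotically centered normal, with the covariance of $(y,y^2)$ under $\pi$.

The number $\hat b=h\hat\lambda$ solves $\hat M_1(\hat b)=\bar y_1$, and $\hat M_1$ is strictly decreasing. So $\hat b$ exists with probability tending to one, and $\hat b-b_n=O_P(\varepsilon)$. By the mean value theorem,
$$\hat M_2(\hat b)-M_2(b_n)=-\alpha_1\{\bar y_1-M_1(b_n)\}+o_P(\varepsilon).$$
Since $\int\hat Q\,d\hat\pi=0$ and the first moments match,
$$\frac1{h^2\hat N}\sum_{Z_i>u_n}\delta_i\hat Q(E_i)=\bar y_2-\hat M_2(\hat b)=-\tfrac12h^2\kappa_*\sigma^2+N^{-1/2}(X_2+\alpha_1X_1)+o_P(\varepsilon).$$
The last step uses (B.6) and $\operatorname{Cov}_\pi(Q,y^2)=\sigma^2$. Convergence of the first four moments gives $h^{-4}\int\hat Q^2d\hat\pi\to\sigma^2$ in probability. The expansion in (i) follows, with $\xi_n=-(X_2+\alpha_1X_1)/\sigma$.

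Because $\varepsilon=o(b_n)$, we have $\hat\lambda/\lambda\to1$ in probability. The same holds for $\hat m/m$. It also holds for $\hat q/q$, as one sees by comparing (B.3) with
$$\hat q=\frac{\hat N(1-\hat m)}{\hat kh\int e^{-\hat by}\hat w(y)\,dy}.$$
By (S),
$$\tfrac12\sigma\sqrt Nh^2\kappa_j(\hat m,\hat q,\hat\lambda)=\mu_{j,n}(1+o_P(1)). \tag{B.7}$$
The gaps between the three $\mu_{j,n}$ have the order of $\mu_{W,n}$. Hence $\Pr(\hat\jmath=*)\to1$ if $\mu_{W,n}\to\infty$.

### B.4. Proof of (ii)

Put $t_j=\frac12h^2(\kappa_j-\kappa_*)=O(\varepsilon)$. For $j\ne*$, let $F^j=F$ on $[0,u_n]$. Above $u_n$, let $F^j$ be the curve of type $j$ with data
$$\big(m,\ qe^{-t_j\alpha_0},\ \lambda+t_j\alpha_1/h\big).$$
By (B.3), these data differ from $\vartheta$ by factors $1+o(1)$. By (S), (2.3) and (A3), $F^j$ is a subdistribution function. It satisfies (A1)–(A3) with type $j$, with the same $h,b,w$ and the same limits $\mu_P,\mu_L,\mu_W$.

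Apply (B.2) to both $F$ and $F^j$. At $x=x_n+hy$ this gives
$$\ell^j-\ell=-t_jQ(y)+o(\varepsilon),\qquad|\ell^j-\ell|\le C\varepsilon e^{\eta y},\qquad\max(f,f^j)\le Cqe^{-(b-2\eta)y}. \tag{B.8}$$

We now use Le Cam's expansion of the likelihood ratio, cf. [14, Chapter 7]. The laws of one observation under $F^j$ and $F$ are equivalent. Write their likelihood ratio as $(1+D_j)^2$, and take expectations under $F$. Put
$$U=\delta\,\mathbf 1_{\{Z>u_n\}}\,Q\big(h^{-1}\log(Z/u_n)\big).$$

If $Z\le u_n$, then $D_j=U=0$. For a censored exceedance at $y$, (B.8) gives
$$|D_j|\le C|F^j-F|\le Cqh\varepsilon\int_0^ye^{-(b-3\eta)v}dv .$$
The square of the last integral has bounded mean under $-dw_n$, by the choice of $\eta$. So censored exceedances contribute $O(k(qh\varepsilon)^2)=o(N\varepsilon^2)$ to $n\mathbb ED_j^2$.

For an uncensored exceedance, $D_j=e^{(\ell^j-\ell)/2}-1$ and $D_j^2f\le\frac14(\ell^j-\ell)^2\max(f,f^j)$. Dominated convergence, based on (B.1) and (B.8), now yields
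$$n\,\mathbb E\big(D_j+\tfrac12t_jU\big)^2=o(N\varepsilon^2)=o(1). \tag{B.9}$$

Moreover $n\mathbb EU^2\sim N\sigma^2$, $n\mathbb EU^4=O(N)$ and $n(\mathbb EU)^2=o(N)$. Also $\sigma\sqrt Nt_j\to d_j:=\mu_j-\mu_*$. Hence $n\mathbb ED_j^2\to d_j^2/4$.

If $\mu_W=0$, the three sample laws merge in total variation. Every rule with values in $J$ then has limiting average error $1-1/|J|$, which is the value in (3.2).

Let $\mu_W>0$. Then $N\to\infty$ and $nt_j^4\mathbb EU^4\to0$. Let $i$ index the observations. By (B.9), in probability,
$$\max_i|D_{j,i}|\to0,\qquad\sum_iD_{j,i}^2\to d_j^2/4 .$$
Since $\mathbb ED_j=-\frac12\mathbb ED_j^2$, the likelihood ratios $\mathcal L_j$ of the whole sample satisfy
$$\log\mathcal L_j=2\sum_iD_{j,i}-\sum_iD_{j,i}^2+o_P(1)=d_j\xi_n'-\tfrac12d_j^2+o_P(1).$$
Here $\xi_n'=-\sum_i(U_i-\mathbb EU)/(\sigma\sqrt N)$ does not depend on $j$, and it converges in law to a standard normal $\xi$.

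The $\mathcal L_j$ and their limits have mean one, so they are uniformly integrable. For every rule,
$$\sum_{j\in J}\Pr\nolimits_{F^j}(\tilde\jmath=j)\le\mathbb E\max_{j\in J}\mathcal L_j\ \to\ \mathbb E\max_{j\in J}e^{d_j\xi-d_j^2/2}=\int\max_{j\in J}\varphi(v-\mu_j)\,dv .$$
The last integral is the sum of the success probabilities of the nearest-mean rule for normal means $0=\mu_P<\mu_L<\mu_W$. This gives (3.2). Part (i) and (B.7), applied under each $F^j$, show that (2.5) has the same limiting success probabilities as the nearest-mean rule. ∎

### B.5. Calculations for Remark 3

Under (3.3), $b=0$ and $w(y)=(1-y)_+^a$. By (B.3), $N\sim kqh/\{(1-m)(a+1)\}$. The squared norm of the monic Jacobi polynomial of degree two is
$$\sigma^2=\frac{4(a+1)}{(a+3)^2(a+4)^2(a+5)} .$$
Substitution in (3.1) gives (3.4).

In item 2 take $h=1/\lambda$, so that $b=1$. By (B.2), $p-F(u_ne^{hy})\sim qhe^{-y}$. Therefore $w(y)=e^{-\varrho y}$, $\sigma=2/(1+\varrho)^2$ and $R\sim1/\{1-F_0(u_n)\}$. In particular $\log R\sim\varrho^{-1}\log(n/k)$, and the formula follows from (2.4). Since $\log(n/k)\asymp\log(n/N)$, divergence is equivalent to $N/\log^2n\to\infty$. To see this, treat $N\le\sqrt n$ and $N>\sqrt n$ separately.

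In item 3 let $\nu$ be the censoring rate and take $h=1/(\nu u_n)$. Then $b=0$, and $w_n(y)=\exp\{-(e^{hy}-1)/h\}$ is bounded by $e^{-y}$ and converges to it. We have $q\asymp u_n^{-1/\gamma}$, $\kappa_W\asymp1/\log u_n$ and $u_n\asymp\log(n/k)$. Thus
$$\mu_{W,n}^2\asymp k\,u_n^{-5-1/\gamma}(\log u_n)^{-2}.$$
The stated condition follows by treating $k\le\sqrt n$ and $k>\sqrt n$ separately.

## Appendix C: Proofs of Theorem 4, Remark 5 and Proposition 6

Let $F$ and $F_1$ agree on $[0,u]$, and let $G(\tau_c)=1$. The chi-square divergence between the laws of one observation is
$$\chi^2=I+\int_u^{\tau_c}\frac{(F_1-F)^2}{1-F}\,dG,\qquad I=\int_{\log u}^{\log\tau_c}\frac{(f_1-f)^2}f\,\bar G(e^x)\,dx .$$
By Cauchy–Schwarz, $(F_1-F)^2(t)\le\{F(\tau_c)-F(u)\}\int_{\log u}^{\log t}(f_1-f)^2/f$. Fubini's theorem then gives
$$\chi^2\le\frac{1-F(u)}{1-F(\tau_c)}\,I. \tag{C.1}$$
For the whole sample, the divergence is at most $e^{n\chi^2}-1$, and the total variation distance is at most $\frac12(e^{n\chi^2}-1)^{1/2}$. If $n\chi^2$ is bounded along a subsequence, Cauchy–Schwarz shows that the two error probabilities of a test cannot both tend to zero.

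### C.1. Lower bounds in Theorem 4

Take two members of $\mathcal M_n(\Theta)$ that agree on $[0,u_n]$. If $|f_1-f|\le\Delta$ on $[x_n,x_n+h]$, then (C.1) gives $n\chi^2\le Ckh\Delta^2$. We use three such pairs.

First, take different types with the same data $\vartheta$. Then $\Delta=O(h^2)$ and $n\chi^2=O(kh^5)$. By (2.3), the two values of $p$ differ by a fixed amount. This proves necessity in (i). If $kh^5\to0$, the two sample laws merge. Taking the types $P,W$ and a maximizing $\vartheta$ then gives the lower bound in (iii).

Second, take different types with the same $p$, with $m=0.9p$ and $q=1$. This is achieved by $\lambda_j=R_j(\Psi_j^{-1}(0.9))/m$, and $m+q/\lambda_j<1$ if $p$ is small. Now $\Delta=O(h)$ and $n\chi^2=O(kh^3)$. This proves necessity in (ii) when $p$ is given.

Third, take the same type and the same $(m,q)$, with values $\lambda_1\neq\lambda_2$ near an interior point of $\Theta$. The derivative of $f(x_n+v)$ with respect to $\lambda$ is smooth and vanishes at $v=0$. So $\Delta=O(h|\lambda_1-\lambda_2|)$ and
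$$n\chi^2=O\big(kh^3(\lambda_1-\lambda_2)^2\big).$$
By (2.2), $\partial p_j/\partial\lambda<0$. A fixed difference $\lambda_1-\lambda_2$ proves the remaining necessity in (ii). The difference $(kh^3)^{-1/2}$ proves the lower bound in (iv).

### C.2. Upper bounds in Theorem 4

By compactness, it suffices to consider sequences in $\mathcal M_n(\Theta)$ with a fixed type $*$ and data $\vartheta_n\to\vartheta_\infty$. These satisfy (A1)–(A3). If $kh^5\to\infty$, Theorem 2 and (3.4) give $\Pr(\hat\jmath=*)\to1$.

Now assume only $kh^3\to\infty$. Then $s\le h/4$, and $s/h\to1/4$ in probability. For the curve of type $j$ with data $\vartheta$, let $\Gamma_j(\vartheta,s)$ consist of its value at $x_n$, its first forward difference of step $s$ divided by $s$, and its second forward difference divided by $s^2$.

This map is smooth up to $s=0$, where it equals $(m,q,-q\lambda)$ for every $j$. Its Jacobian in $\vartheta$ is nonsingular there. By the inverse function theorem, for all small $s$ the map $\Gamma_j(\cdot,s)$ has a local inverse on a fixed neighborhood of $\Gamma_j(\vartheta_\infty,0)$. This inverse is jointly Lipschitz in its argument and in $s$.

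Let $\hat\Gamma$ be the corresponding vector computed from $\hat F(e^x)$. On the exceedance scale, $1-\hat F=(1-\hat m)\hat S$. By (B.4),
$$\hat m-m=O_P(k^{-1/2}),\qquad\sup_{y\le1/2}|\hat S(y)-S(y)|=O_P\big((h/k)^{1/2}\big).$$
Hence $\hat\Gamma=\Gamma_*(\vartheta_n,s)+O_P((kh^3)^{-1/2})$. The local inverses therefore produce interpolating curves with probability tending to one. By Theorem 1 there are no others. Consequently
$$\tilde p_*-p=O_P\big((kh^3)^{-1/2}\big),\qquad\tilde p_j\to p_j(\vartheta_\infty)\ \text{ in probability, for each }j .$$

The first statement covers a given type. Together with $\Pr(\hat\jmath=*)\to1$, it completes (i) and (iv). If $p$ is given, choose the type whose $\tilde p_j$ is nearest to $p$. This choice is consistent by (2.3), which completes (ii). Finally, $p$ lies between $p_W(\vartheta_n)$ and $p_P(\vartheta_n)$, so bounded convergence gives the upper bound in (iii). ∎

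### C.3. Proof of Remark 5

In item 2, the densities differ by $O(h^2)$ and the subdistribution functions by $O(h^3)$ between $u_n$ and $\tau_c$. Record for each subject either $(Z,\delta)$, if $Z>u_n$, or only the fact that $Z\le u_n$. The uncensored exceedances, the censored exceedances and the remaining atom contribute $O(kh^5)$, $O(kh^6)$ and $O(kh^6)$ to $n\chi^2$.

In item 3, take a log-normal curve with $\beta>1$ and $c+\beta\log\tau_c=\beta-1/\beta$. As a function of $t$, the logarithm of its lifetime density has derivatives
$$-\frac{1+\beta z}t\quad\text{and}\quad\frac{1+\beta z-\beta^2}{t^2},\qquad z=c+\beta\log t .$$
At $\tau_c$ the first is negative and the second vanishes. Above $u_n$, replace this log-density by its tangent line at $\tau_c$. For small $p$ the result is a cure model with exponential exceedances. Here $\Delta=O(h^3)$, so (C.1) gives $n\chi^2=O(kh^7)$. ∎

### C.4. Proof of Proposition 6

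The susceptible proportion of $F_1$ is
$$0.8\,\Phi(1)+\frac{0.8\,\varphi(1)e^{h^2/20}}{1+2h/5}\approx0.6731+0.1689=0.8420 .$$
Let $Q(y)=y^2-\frac45y+\frac1{10}$. Then $|Q|\le0.3$ on $[0,1]$ and $\int_0^1Q(y)^2(1-y)\,dy=1/600$.

At $x=1+v$ we have $f_1/f=e^{\rho}$ with $\rho=\frac12h^2Q(v/h)$. For $0\le v\le h<0.3863$ we have $|\rho|<0.0224$, and so $(e^\rho-1)^2\le1.025\rho^2$. On the same range, $f\le0.8\varphi(1)<0.1936$ and $\bar G(e^{1+v})=1-e^{v-h}\le h-v$. Finally, $\{1-F(e)\}/\{1-F(4)\}<1.23$. By (C.1),
$$n\chi^2\le50{,}000\times1.23\times1.025\times0.1936\times\frac{h^6}{2400}<0.017 .$$
The total variation distance between the two sample laws is thus below $\frac12(e^{0.017}-1)^{1/2}<0.066$. The average success probability of any rule is at most $(1+0.066)/2<0.54$. ∎
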